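\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathrm W_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf A Short Proof of Posterior Accuracy for Divide and Conquer in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference for a long time series can be parallelized by sampling a powered posterior on each block of observations and taking the Wasserstein barycenter. Ou, Astfalck, Sen and Dunson state that the result is asymptotically equivalent to the full posterior. We give a short proof, based on the fact that the score of a block is a conditional expectation of the full score. It needs no decay of conditional scores and no relation between the number and the length of the blocks. The statement itself requires a correction: its two comparisons between the barycenter and the full posterior can fail on an unbounded parameter space. We give a counterexample and a necessary and sufficient condition, and verify that condition for bounded parameter spaces, for uniformly concave log-likelihoods, and for rapidly mixing series with polynomially many blocks.
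\end{abstract}

\section{Introduction}

The cost of posterior sampling grows with the length of a time series, and a natural remedy is to share the work among machines. The DC-BATS method of \citet{ou} cuts $T$ observations into $K$ consecutive blocks of length $m$, raises each block likelihood to the power $K$, and combines the resulting posteriors by their Wasserstein barycenter. Their main theorem makes four assertions. Two give Gaussian approximations to the barycenter and to the full posterior. The other two bound the distance between these laws by $o_\PP(m^{-1/2})$ and, for unbiased maximum likelihood estimators (MLEs), by $o_\PP(T^{-1/2})$.

The main difficulty is to compare the average of the block MLEs with the full MLE, because the block scores do not add up to the full score. Ou et al.\ assume that conditional scores forget the past geometrically, and restrict the growth of $m$. We avoid any term-by-term comparison of scores. A block score is the conditional expectation of the full score, so the covariance of the averaged estimator with the full score can be computed on a single block. After normalization, this covariance and the two variances have the same limit. The two variables therefore agree asymptotically in $L^2$.

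This argument gives an expansion of the distance, valid under the original assumptions, in which one term records the block MLEs that fall far from the truth. That term is not always negligible, and \emph{the last two assertions are false in the generality in which they are printed}. We prove the first two as stated, and the last two under a condition that is also necessary. Thus the theorem is established in every case in which it is true. For a bounded parameter space, all four assertions hold with no further hypothesis.

Section~\ref{sec:method} describes the method and earlier work, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:assume} lists the regularity conditions and Appendix~\ref{app:proof} contains the whole proof. The counterexample, on which the proof does not depend, is in Appendix~\ref{app:example}.

\section{Divide-and-conquer for time series}\label{sec:method}

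\subsection{The time-series model}

For $\theta\in\Theta\subseteq\R^d$, let $\PP_\theta$ be the law of a stationary process $(X_t)$, and let $p_\theta(X_{1:n})$ be the density of its first $n$ terms. The data follow $\PP=\PP_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. The prior $\Pi_0$ has density $\pi_0$, and $\Pi$ is the posterior given $X_{1:T}$.

Interiority and stationarity at every $\theta$ are implicit in \citet{ou}. They use neighborhoods of $\theta_0$, and they identify the marginal likelihood of a block with that of a series started at time one.

\subsection{Subsequence posteriors and their barycenter}

Let $T=Km$ and $X_{[k]}=X_{(k-1)m+1:km}$. The $k$th subsequence posterior is
\[
\Pi_{[k]}(\dd\theta)\propto p_\theta(X_{[k]})^K\,\Pi_0(\dd\theta).
\]
The barycenter $\overline\Pi$ minimizes $\sum_k\W^2(\mu,\Pi_{[k]})$ over laws $\mu$ on $\R^d$ with finite second moment \citep{agueh}. Here $\W$ is the quadratic Wasserstein distance.

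Fix $\xi=a^\top\theta+b$, and let $\Pi_\xi$ be its law under $\Pi$. By $\overline\Pi_\xi$ we mean either its law under $\overline\Pi$, or the barycenter of its laws under the $\Pi_{[k]}$, which is found by averaging quantiles. These need not coincide, and the proof covers both.

\subsection{Comparison with relevant literature}

The closest earlier argument is that of \citet{li} for independent data, which Ou et al.\ extend. We keep its plan: obtain a Gaussian approximation in mean by uniform integrability, average over blocks, and compare the centers. Li et al.\ bound the Hessian on all of $\Theta$. For hidden Markov models, \citet{wang} instead take $\Theta$ compact and restrict $K$. Ou et al.\ impose neither the global bound nor compactness, and either would exclude our counterexample. Averages of block estimators are also studied by \citet{zhang} and, under mixing, by \citet{nguyen}.

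The individual tools below are classical. The conditional expectation formula for scores goes back to \citet{fisher}; see also \citet{louis}. Comparing estimators through their covariance is the efficiency argument familiar from \citet{hausman}. Bounding a barycenter by the triangle inequality is standard \citep[see][]{srivastava}, and bounding posterior tails by a test is due to \citet{schwartz}.

The simplification is that one second-moment calculation replaces the comparison of dependent scores. No central limit theorem or martingale inequality is used. We compare with Ou et al.\ through their main text; we have not examined their supplementary proofs.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Notation}

Expectations and $L^p$ norms $\|\cdot\|_p$ refer to $\PP$, and random quantities converge in probability unless stated otherwise. Put
\[
\ell_n(\theta)=\log\frac{p_\theta(X_{1:n})}{p_{\theta_0}(X_{1:n})},\qquad
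S_n=\nabla\ell_n(\theta_0),\qquad H_n(\theta)=-n^{-1}\nabla^2\ell_n(\theta).
\]
As in \citet{ou}, MLEs exist and are unique. Let $\tth_n$ maximize $\ell_n$, let $\hth_k$ be the MLE from $X_{[k]}$, and let $\overline\theta=K^{-1}\sum_k\hth_k$. The values of $\xi$ at $\theta_0$, $\overline\theta$ and $\tth_T$ are $\xi_0$, $\overline\xi$ and $\widehat\xi$. With $I$ the Fisher information, set $\sigma^2=a^\top I^{-1}a$.

Fix a closed ball $B$ about $\theta_0$, of radius $r$, in the interior of $\Theta$. Take $r$ small enough that the local assumptions hold on $B$ and that $\pi_0$ is bounded away from $0$ and $\infty$ there. Define
\[
\beta_m=\E\bigl[a^\top(\hth_1-\theta_0)\one\{\hth_1\in B\}\bigr],\qquad
F_k=a^\top(\hth_k-\theta_0)\one\{\hth_k\notin B\},\qquad
\overline F=\frac1K\sum_kF_k .
\]
Thus $\beta_m$ is the local bias and $\overline F$ is the contribution of outlying blocks.

\subsection{Main assumptions}

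We keep the assumptions of Ou et al.\ and their numbering. Assumptions 4--9 are in Appendix~\ref{app:assume}.

\begin{assumption}
Under $\PP$, the process is stationary and ergodic.
\end{assumption}
\begin{assumption}
Its strong mixing coefficients satisfy $\sum_n\alpha(n)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.
\end{assumption}
\begin{assumption}[Not used in the proof]
The scores of $X_1$ at $\theta_0$ given $X_{-i:0}$ and given $X_{-j:0}$ differ in $L^1$ by at most $C\rho^N$ when $i,j>N$ and $N$ is large, for some $\rho<1$.
\end{assumption}

\subsection{Main results}

The four limits at issue are
\begin{align}
T^{1/2}\,\W\bigl(\overline\Pi_\xi,\mathrm N(\overline\xi,\sigma^2/T)\bigr)&\to0,\label{g1}\\
T^{1/2}\,\W\bigl(\Pi_\xi,\mathrm N(\widehat\xi,\sigma^2/T)\bigr)&\to0,\label{g2}\\
m^{1/2}\,\W(\overline\Pi_\xi,\Pi_\xi)&\to0,\label{c1}\\
T^{1/2}\,\W(\overline\Pi_\xi,\Pi_\xi)&\to0.\label{c2}
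\end{align}
Theorem 1 of \citet{ou} asserts \eqref{g1}--\eqref{c1} under Assumptions 1--9. It asserts \eqref{c2} when also $\E\hth_1=\theta_0$ and $m=O(T^{1/2})$. In our results, $m\to\infty$ and $K=K_m\ge1$ is arbitrary.

\begin{lemma}[Difference of the centers]\label{lem}
Under Assumptions 1, 2 and 4--7,
\[
\overline\xi-\widehat\xi=\beta_m+\overline F+o_\PP(T^{-1/2}),\qquad \beta_m=o(m^{-1/2}).
\]
\end{lemma}

\begin{theorem}[Accuracy of the barycenter]\label{main}
Suppose that Assumptions 1, 2 and 4--9 hold.
\begin{enumerate}
\item[(a)] The limits \eqref{g1} and \eqref{g2} hold, and
\begin{equation}\label{expansion}
\W(\overline\Pi_\xi,\Pi_\xi)=|\beta_m+\overline F|+o_\PP(T^{-1/2}).
\end{equation}
Hence \eqref{c1} holds if and only if $m^{1/2}\overline F\to0$. If $\E\hth_1=\theta_0$, then \eqref{c2} holds if and only if $T^{1/2}(\overline F-\E F_1)\to0$.
\item[(b)] In each of the following cases \eqref{c1} holds, and so does \eqref{c2} if $\E\hth_1=\theta_0$.
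\begin{enumerate}
\item[(i)] The variables $m^{1/2}(\hth_1-\theta_0)$ are bounded in $L^{2+\delta}$ for large $m$. This is automatic if $\Theta$ is convex and the lower Hessian bound of Assumption 6 holds throughout $\Theta$.
\item[(ii)] The set $\Theta$ is bounded.
\item[(iii)] The coefficients $\alpha(n)$ decay faster than every power of $n$, and $K$ is at most a fixed power of $m$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The conditions on $\overline F$ do not follow from Assumptions 1--9 alone.

\begin{theorem}[Failure on an unbounded parameter space]\label{counter}
There is a model satisfying Assumptions 1--9, with positive densities and with unique, unbiased MLEs at every sample size, for which \eqref{c1} and \eqref{c2} both fail along a sequence with $m=T^{2/5}$.
\end{theorem}

\begin{remark}
The mean and the standard deviation are $1$-Lipschitz for $\W$. The bias and variance expansions in Theorem 2 of Ou et al.\ therefore follow from \eqref{g1} and \eqref{g2} with no extra condition.
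\end{remark}

\section{Discussion}\label{sec:disc}

Expansion \eqref{expansion} shows that cutting the dependence between blocks costs nothing at order $T^{-1/2}$, however many blocks there are. The only errors at that order come from the bias of a block estimator and from outlying blocks.

An earlier version of \citet{ou} requires $m$ to be \emph{at least} of order $T^{1/2}$, that is, $K=O(m)$. Theorem~\ref{main} covers both readings. When $K=O(m)$, Remark~\ref{rem} below shows that $\overline F=0$ with probability tending to one. Then \eqref{c1} always holds, and for unbiased MLEs \eqref{c2} reduces to $T^{1/2}\E F_1\to0$. We have not determined whether this last limit can fail when $K=O(m)$ and none of (i)--(iii) applies.

\appendix

\section{Additional assumptions}\label{app:assume}

\begin{assumption}
The conditional laws of $X_t$ share one support, whatever the past and the parameter.
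\end{assumption}
\begin{assumption}
On $B$, the function $\log p_\theta(X_t\mid X_{1:t-1})$ has partial derivatives of orders one to three, bounded in absolute value by $M_t(X_{1:t})$, where $\limsup_n n^{-1}\sum_{t\le n}\E M_t^{4+2\delta}<\infty$.
\end{assumption}
\begin{assumption}
Differentiation and integration may be interchanged at $\theta_0$, the scores form a martingale, and $H_n(\theta_0)\to I$ with $I$ positive definite. For large $n$, the eigenvalues of $H_n(\theta)$ lie between two positive constants, for all $\theta\in B$ and all data.
\end{assumption}
\begin{assumption}
For each $\eta>0$ there is $\epsilon>0$ with $\PP\{\sup_{\|\theta-\theta_0\|\ge\eta}\ell_n(\theta)\le-\epsilon n\}\to1$.
\end{assumption}
\begin{assumption}
The prior has a finite second moment, and $\pi_0$ is continuous, positive and finite at $\theta_0$.
\end{assumption}
\begin{assumption}
Let $\Pi_{n,K}\propto e^{K\ell_n}\Pi_0$ and $\psi_{n,K}=Kn\int\|\theta-\tth_n\|^2\,\Pi_{n,K}(\dd\theta)$. For some $n_0$, the family $\{\psi_{n,K}:n\ge n_0,\ K\ge1\}$ is uniformly integrable.
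\end{assumption}

\section{Proof of the accuracy guarantees}\label{app:proof}

Translate so that $\theta_0=0$. Sample sizes are large, and $c,C$ denote positive constants that may change from line to line.

\subsection{Preliminaries}

Assumption 7 gives $\tth_n\to0$. By Assumption 5, $H_n$ has Lipschitz constant $O_\PP(1)$ on $B$. Assumption 6 therefore gives
\begin{gather}
\sup_{\|\theta\|\le\eta_n}\|H_n(\theta)-I\|\to0\quad\text{whenever }\eta_n=o_\PP(1),\label{hess}\\
\theta^\top S_n-Cn\|\theta\|^2\le\ell_n(\theta)\le\theta^\top S_n-cn\|\theta\|^2\quad(\theta\in B).\label{quad}
\end{gather}
Since $\E e^{\ell_n(\theta)}=1$, it follows that $\E e^{\theta^\top S_n}\le e^{Cn\|\theta\|^2}$ on $B$. Taking $\theta$ to be $\pm n^{-1/2}$ times a coordinate vector shows that $n^{-1/2}S_n$ is bounded in every $L^p$, $p<\infty$.

This exponential moment, with the Hessian bound, also dominates the first two derivatives of $e^{\ell_n}$ near $0$. We may thus differentiate $\E e^{\ell_n(\theta)}=1$ twice, and obtain
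\begin{equation}\label{info}
\E S_n=0,\qquad n^{-1}\E S_nS_n^\top=\E H_n(0)\to I .
\end{equation}
If an event $A$ depends only on $X_{[k]}$, then $\PP_\theta(A)$ can be computed from the likelihood ratio of either $X_{1:T}$ or $X_{[k]}$. Differentiating both expressions gives
\begin{equation}\label{proj}
\E(S_T\mid X_{[k]})=S_{[k]},
\end{equation}
where $S_{[k]}$ is the score of $X_{[k]}$. In the same way, $\E(S_m\mid X_{1:n})=S_n$ for $n\le m$.

We use Davydov's inequality \citep[Corollary A.2]{hall}: functions $U,V$ of two segments at least $n$ time steps apart satisfy
\[
|\cov(U,V)|\le8\,\alpha(n)^{\delta/(2+\delta)}\|U\|_{2+\delta}\|V\|_{2+\delta}.
\]
For $G_k=G(X_{[k]})$, this yields
\begin{equation}\label{varsum}
\frac1K\var\sum_{k=1}^KG_k\le\var G_1+2|\cov(G_1,G_2)|+16\,\varepsilon_m\|G_1\|_{2+\delta}^2 .
\end{equation}
Here $\varepsilon_m=\sum_{j\ge1}\alpha(jm)^{\delta/(2+\delta)}$, which is $O(1/m)$ because $\alpha$ is nonincreasing.

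\subsection{Proof of Lemma \ref{lem}}

Put
\[
Z_n=n^{-1/2}a^\top I^{-1}S_n,\qquad \widetilde Z_n=n^{1/2}a^\top\tth_n\one\{\tth_n\in B\}.
\]
By \eqref{info}, $\E Z_n=0$ and $\E Z_n^2\to\sigma^2$. The likelihood equation and \eqref{hess} give $\widetilde Z_n-Z_n\to0$. Since $\ell_n(\tth_n)\ge0$, \eqref{quad} gives $|\widetilde Z_n|\le Cn^{-1/2}\|S_n\|$. So both sequences are bounded in every $L^p$, and $\widetilde Z_n-Z_n\to0$ in $L^2$. In particular, $m^{1/2}\beta_m=\E\widetilde Z_m\to0$.

Let $U_k$ be the statistic $\widetilde Z_m$ computed from $X_{[k]}$, and set
\[
V=K^{-1/2}\sum_k(U_k-\E U_k)=T^{1/2}(\overline\xi-\xi_0-\beta_m-\overline F).
\]
By \eqref{proj} and stationarity,
\[
\E(VZ_T)=\frac1{Km^{1/2}}\sum_k\E\bigl(U_k\,a^\top I^{-1}S_{[k]}\bigr)=\E(\widetilde Z_mZ_m)\to\sigma^2 .
\]
To bound $\E V^2$, we need only treat adjacent blocks. Let $n=m-\lfloor m^{1/2}\rfloor$. Then $\E(Z_mZ_n)=(n/m)^{1/2}\E Z_n^2\to\sigma^2$, so $Z_m-Z_n\to0$ and $U_1-\widetilde Z_n\to0$ in $L^2$. Davydov's inequality gives $\cov(\widetilde Z_n,U_2)\to0$, and hence $\cov(U_1,U_2)\to0$. Now \eqref{varsum} shows that $\E V^2\le\sigma^2+o(1)$. Therefore
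\[
\E(V-Z_T)^2\le\sigma^2-2\sigma^2+\sigma^2+o(1)\to0 .
\]
Since $Z_T=T^{1/2}(\widehat\xi-\xi_0)+o_\PP(1)$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{main}(a)}

\emph{One posterior.} Let $\gamma=\mathrm N(0,I^{-1})$, and let $\nu_{n,K}$ be the law of $h=(Kn)^{1/2}(\theta-\tth_n)$ under $\Pi_{n,K}$. We show that, along any sequence $K=K_n$,
\begin{equation}\label{bvm}
\E\,\W^2(\nu_{n,K},\gamma)\to0 .
\end{equation}
The density of $\nu_{n,K}$ is proportional to
\[
f(h)=\pi_0(\theta)\exp\bigl[K\{\ell_n(\theta)-\ell_n(\tth_n)\}\bigr].
\]
By \eqref{hess}, $f(h)\to f_\infty(h)=\pi_0(0)e^{-h^\top Ih/2}$ for each $h$. With probability tending to one, $\tth_n$ is interior to $B$ and $\ell_n\le-\epsilon n$ outside $B$. On this event, $f(h)\le Ce^{-c\|h\|^2}$ for $\theta\in B$. By Assumption 8, the region $\theta\notin B$ then contributes at most $C(Kn)^{1+d/2}e^{-\epsilon Kn}$ to $\int(1+\|h\|^2)f$.

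Dominated convergence on this event, first in the data and then in $h$, gives $\int(1+\|h\|^2)|f-f_\infty|\to0$. Weak convergence together with convergence of second moments implies convergence in $\W$ \citep[Lemma 8.3]{bickel}, so $\W(\nu_{n,K},\gamma)\to0$. Finally, $\W^2(\nu_{n,K},\gamma)\le2\psi_{n,K}+2\operatorname{tr}I^{-1}$ is uniformly integrable. This proves \eqref{bvm}. The case $n=T$, with exponent one, gives \eqref{g2}.

\medskip\noindent
\emph{The barycenter.} Let $\nu_k$ be the law of $T^{1/2}(\theta-\hth_k)$ under $\Pi_{[k]}$, and $\overline\nu$ the law of $T^{1/2}(\theta-\overline\theta)$ under $\overline\Pi$. The squared distance $\W^2$ splits into the squared distance between means and the squared distance between centered laws. Translating the inputs thus translates a barycenter by the average shift, so $\overline\nu$ is a barycenter of the $\nu_k$. The triangle inequality and minimality give
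\[
\W^2(\overline\nu,\gamma)\le\frac2K\sum_k\bigl\{\W^2(\overline\nu,\nu_k)+\W^2(\nu_k,\gamma)\bigr\}\le\frac4K\sum_k\W^2(\nu_k,\gamma).
\]
The right side has mean $4\,\E\,\W^2(\nu_{m,K},\gamma)\to0$. Projecting onto $a$, either before or after this step, proves \eqref{g1} for both meanings of $\overline\Pi_\xi$.

The Gaussian laws in \eqref{g1} and \eqref{g2} are at distance $|\overline\xi-\widehat\xi|$, so Lemma~\ref{lem} gives \eqref{expansion}. The two equivalences follow because $m^{1/2}\beta_m\to0$, and because $\beta_m=-\E F_1$ in the unbiased case. \qed

\subsection{Proof of Theorem \ref{main}(b)}

It suffices to show that $m^{1/2}\E|F_1|\to0$ and $T^{1/2}(\overline F-\E F_1)\to0$. By \eqref{varsum}, both follow from
\begin{equation}\label{suff}
m\,\E F_1^2\to0\qquad\text{and}\qquad\|F_1\|_{2+\delta}\to0 .
\end{equation}

\emph{Case (i).} Since $\PP(F_1\ne0)\to0$, H\"older's inequality gives \eqref{suff}. Under a global Hessian bound, the upper bound in \eqref{quad} holds on $\Theta$. Then $\|\hth_1\|\le C\|S_m\|/m$, which supplies the required moments.

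\medskip\noindent
\emph{Case (ii).} Let $\mathcal E$ be the event that $\Pi_{m,1}(\|\theta\|\ge r/2)\ge1/2$, and put $G_1=m^{1/2}F_1\one_{\mathcal E^c}$. If $\hth_1\notin B$ and $\mathcal E$ fails, half of $\Pi_{m,1}$ lies at distance at least $\|\hth_1\|/2$ from $\hth_1$. Hence, by Assumption 9,
\begin{equation}\label{G}
\E G_1^2\le8\|a\|^2\,\E\bigl[\psi_{m,1}\one\{\hth_1\notin B\}\bigr]\to0 .
\end{equation}

To bound $\PP(\mathcal E)$, let $g=\lceil m^{\delta/(2+\delta)}\rceil$. Monotonicity of $\alpha$ and Assumption 2 give $\alpha(g)=o(1/m)$. Place $N=\lfloor m/(2g)\rfloor$ windows of length $g$ in $X_{[1]}$, with gaps of length $g$. Call a window good if its log-likelihood ratio is at most $-\epsilon g$ for all $\|\theta\|\ge r/2$, with $\epsilon$ from Assumption 7. A window is good with probability at least $1/2$ under $\PP$, and at most $e^{-\epsilon g}$ under each such $\PP_\theta$. Let $A$ be the event that some window is good. Applying the definition of $\alpha$ one window at a time, and then a union bound, gives
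\[
\PP(A^c)\le2^{-N}+2\alpha(g),\qquad \PP_\theta(A)\le me^{-\epsilon g}\quad(\|\theta\|\ge r/2).
\]
By \eqref{quad}, $\ell_m\ge-C$ on the half-ball $\{\|\theta\|\le m^{-1/2},\ \theta^\top S_m\ge0\}$. So, for all data,
\begin{equation}\label{den}
\int e^{\ell_m}\,\dd\Pi_0\ge cm^{-d/2}.
\end{equation}
Markov's inequality and Fubini's theorem now yield
\begin{equation}\label{test}
\PP(\mathcal E)\le2^{-N}+2\alpha(g)+Cm^{1+d/2}e^{-\epsilon g}=o(1/m).
\end{equation}
None of this has used boundedness. If $\Theta$ is bounded, then so is $F_1$, and \eqref{G} and \eqref{test} give \eqref{suff}.

\medskip\noindent
\emph{Case (iii).} Here $\varepsilon_m$ and the bound in \eqref{test} decay faster than every power of $m$. By \eqref{den} and Assumption 8, $\E\int\|\theta\|^2\dd\Pi_{m,1}\le Cm^{d/2}$. Assumption 9 then gives $\E\|\hth_1\|^2\le Cm^{d/2}$, so $T^{1/2}\E(|F_1|\one_{\mathcal E})\to0$ by Cauchy--Schwarz. With \eqref{G}, this shows that $m^{1/2}\E|F_1|\to0$.

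It remains to treat $K^{-1/2}\sum_k(G_k-\E G_k)$, where $G_k$ is $G_1$ computed from $X_{[k]}$. Split $G_k$ according to whether $|G_k|>K^{1/2}$. The large parts contribute at most $2\E G_1^2$ in $L^1$. By \eqref{varsum}, the small parts contribute variance at most $3\E G_1^2+16K\varepsilon_m$. Both bounds tend to zero. \qed

\begin{remark}\label{rem}
For any $\Theta$, the argument in case (ii) gives
$\PP(\hth_1\notin B)\le\PP(\mathcal E)+\PP(\psi_{m,1}\ge mr^2/8)=o(1/m)$.
Thus $\PP(\overline F\ne0)\to0$ when $K=O(m)$.
\end{remark}

\section{The counterexample}\label{app:example}

We prove Theorem~\ref{counter}, with notation local to this appendix. Rare long stretches of data will send a block MLE far away. The prior is chosen so that the block posterior follows it, which preserves Assumption 9.

\subsection{The model}

Put $D_j=4^{|j|}$ and $h_j=2D_j^5$ for $j\in\mathbb Z$. Let $(J_t)$ be the stationary Markov chain that, in state $j$, is redrawn from $\nu_i\propto D_i^{-5/2}$ with probability $1/D_j$ and otherwise stays put. Its stationary law is $\mu_j=\frac79D_j^{-3/2}$. Let $Q_0$ be the law of $R_t=J_t+V_t$, where the $V_t$ are uniform on $(0,1)$, independent of each other and of $J$.

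For $0<v<1$, set $\lambda_+(j+v)=h_j$ if $v<1/(h_j+1)$, and $\lambda_+(j+v)=1/h_j$ otherwise. Set $\lambda_-(x)=\lambda_+(1-x)$. Each $\lambda_\pm(j+\cdot)$ is a density on $(0,1)$. Define $Q^\pm$ like $Q_0$, but give $V_t$ the conditional density $\lambda_\pm(J_t+\cdot)$. The likelihood ratios $\rho_\pm=\prod_{t\le m}\lambda_\pm(R_t)$ are integer powers of $2$, and $\rho_+\rho_-\le1$.

For $|j|\ge2$, let $U_j$ and $U_j'$ be the laws of independent uniform sequences on
\[
A_j=[j+1/D_j,\ j+1-1/D_j]\quad\text{and}\quad A_j'=[j+2/D_j,\ j+1-2/D_j].
\]
Define the stationary laws
\[
Q_{\pm1}=\frac23\Bigl(Q^\pm+\sum_{j\ge2}2^{-j}U'_{\pm j}\Bigr),\qquad
Q_j=\frac{U_j}{D_j}+\Bigl(1-\frac1{D_j}\Bigr)\frac{Q_1+Q_{-1}}2\quad(|j|\ge2).
\]
All $Q_i$ have positive finite-dimensional densities.

Take $d=72$. Let $\Theta$ be the union over $i\in\mathbb Z$ of the cubes $c_i+[-1,1]^d$, where $c_i=\operatorname{sgn}(i)D_ie_1$. At $\theta=c_i+u$ we observe $X_t=(Y_t,R_t)$, where $R\sim Q_i$ and, independently, the $Y_t$ are i.i.d.\ normal with mean $u$ and identity covariance. The prior density is proportional to $1$ on cube $0$, and to $D_i^{-3}w(u)$ on cube $i\ne0$, where $w(u)=\prod_l|u_l|^{-1/2}$. Let $\theta_0=0$ and $\xi=e_1^\top\theta$.

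\subsection{The MLE and Assumptions 1--8}

Let $\Lambda_i$ be the likelihood ratio of $Q_i$ to $Q_0$ on $R_{1:m}$. The MLE is $c_\iota+\widehat u$, where $\iota$ maximizes $\Lambda_i$ and $\widehat u$ is the projection of the sample mean $\overline Y$ onto $[-1,1]^d$. There are three cases.
\begin{enumerate}
\item \emph{The block lies in no $A_j$.} Then $\Lambda_{\pm1}=\frac23\rho_\pm$, and $\Lambda_j\le(\Lambda_1+\Lambda_{-1})/2$ for $|j|\ge2$. So $\iota=\pm1$ if $\rho_\pm\ge2$, and $\iota=0$ otherwise.
\item \emph{It lies in some $A_j'$, say with $j\ge2$.} Then $\Lambda_1\ge\frac23\,2^{-j}/\mu_j>10$ and $\Lambda_{-1}\le1$. Also $\Lambda_j\le\frac38\Lambda_1+(\Lambda_1+\Lambda_{-1})/2$, and the remaining ratios are at most $(\Lambda_1+\Lambda_{-1})/2$. So $\iota=1$, or $\iota=-1$ when $j\le-2$.
\item \emph{It lies in $A_j$ but not in $A_j'$.} Then $\Lambda_j\ge1/(D_j\mu_j)\ge4$, and $\Lambda_i\le1/h_j$ for $i\ne0,j$. So $\iota=j$. This case has probability at most $2m\mu_j/D_j\le2mD_j^{-5/2}$.
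\end{enumerate}
In every case $\Lambda_i\le0.95\,\Lambda_\iota$ for $i\ne\iota$, so the MLE is unique. It is integrable by the bound in case 3. It is unbiased because $(Y,R)\mapsto(-Y,1-R)$ preserves $\PP$ and reverses its sign.

Generate $J$ from independent proposals with law $\nu$ and independent uniform variables that decide when to redraw. The event that $D_{J_t}>n^{0.9}$ for some $0\le t\le n$ has probability at most
\[
\mu(D>n^{0.9})+n\,\nu(D>n^{0.9})=O(n^{-5/4}).
\]
Off this event, the chain is at $0$ at each time $1\le t\le n$ when the proposal is $0$ and the uniform variable is below $n^{-0.9}$. The number of such times is binomial with mean $\nu_0n^{0.1}$.

Two independently started copies driven by the same variables thus meet by time $n$, except with probability $O(n^{-5/4})$. Hence $\alpha(n)=O(n^{-5/4})$, and Assumptions 1 and 2 hold with $\delta=10$. Likewise, the number $N_0$ of visits to $0$ in a block satisfies $\E s^{N_0}=O(m^{-5/4})$ for fixed $0\le s<1$. Conditioning on $J$ and applying Jensen's inequality, which is strict at state $0$, gives
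\begin{equation}\label{rare}
\E\rho_\pm^\kappa=O(m^{-5/4})\quad(0<\kappa<1),\qquad \PP(\iota\ne0)=O(m^{-5/4}).
\end{equation}
Case 1 has probability tending to one, and $m^{-1}\log\rho_\pm\to\E\log\lambda_\pm(R_1)<0$. Together with the Gaussian form of the likelihood in $u$, this gives Assumption 7. Near $\theta_0$ the model is a Gaussian location model with ancillary $R$, so Assumptions 3, 5 and 6 hold. Assumptions 4 and 8 hold by construction.

\subsection{Assumption 9}

Put $N=Km$, $f(u)=e^{-N\|u-\overline Y\|^2/2}$ and $\Omega=\int fw\big/\!\int f\ge1$, with integrals over $[-1,1]^d$. The posterior weight $\omega_i$ of cube $i$ is proportional to $1$ for $i=0$, and to $D_i^{-3}\Omega\Lambda_i^K$ otherwise. For $|y|\le1$, $p\in\{0,2\}$ and $s\in\{0,1/2\}$, rescaling gives, uniformly in $y$ and $N\ge1$,
\[
\int_{-1}^1|N^{1/2}(x-y)|^pe^{-N(x-y)^2/2}|x|^{-s}\,\dd x\asymp N^{-1/2}(|y|+N^{-1/2})^{-s}.
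\]
Moving $y$ beyond $\pm1$ only tilts the density further toward that endpoint. So within each cube the posterior mean of $N\|u-\widehat u\|^2$ is bounded, and $\Omega\asymp\prod_l(|\widehat u_l|+N^{-1/2})^{-1/2}$. Therefore, for $0<\kappa<1$,
\[
\E\sup_K\Omega^{\pm\kappa}\le Cm^{\pm18\kappa},\qquad
\psi_{m,K}\le C+2m\Sigma,\quad\text{where }\Sigma=K\sum_i\|c_i-c_\iota\|^2\omega_i .
\]
We bound $\Sigma$ uniformly in $K$, using $\min(1,x)\le x^\kappa$ and the independence of $\Omega$ and $R$.
\begin{itemize}
\item If $\iota=0$, put $\Lambda_*=\frac23\max\rho_\pm\le\frac23$. For $i\ne0$,
\[
\omega_i\le CD_i^{-3}\max\omega_{\pm1}\le CD_i^{-3}(\Omega\Lambda_*^K)^\kappa,
\]
so $\Sigma\le C(\Omega\Lambda_*)^\kappa$. With $\kappa=1/144$ and \eqref{rare}, the contribution to $m\,\E\sup_K\Sigma$ is $O(m^{1+1/8-5/4})$.
\item If $|\iota|=1$, then $\omega_i\le CD_i^{-3}0.95^K$ for $i\ne\iota$, so $\Sigma\le C$. The contribution is $O(m^{-1/4})$.
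\item If $\iota=j$ with $|j|\ge2$, the terms $i\ne0$ of $\Sigma$ sum to at most $CKD_j^5h_j^{-K}\le C$, again contributing $O(m^{-1/4})$. The term $i=0$ is at most
\[
KD_j^2(D_j^34^{-K}/\Omega)^{1/8}\le CD_j^{19/8}\Omega^{-1/8}.
\]
These terms contribute at most $Cm^{2-9/4}\sum_jD_j^{19/8-5/2}=O(m^{-1/4})$.
\end{itemize}
Thus $m\sup_K\Sigma$ is integrable and tends to zero in $L^1$, which implies Assumption 9.

\subsection{Failure of the two comparisons}

Take $m=D_j=4^j$ and $K=8^j$, with $j\to\infty$. Then $m=T^{2/5}$ and $\nu_{\pm j}\asymp1/T$. Let $\mathcal A$ be the event that some block has $\iota=j$ and that $J$ avoids $-j$ up to time $T$. We claim that $\liminf\PP(\mathcal A)>0$.

The successive redrawn values are independent with law $\nu$. With probability bounded away from zero, one of the first $T/4$ equals $j$, the first such value is held for at least $2m$ steps, and none of the first $T$ equals $-j$. Every visit to $0$ triggers a redraw, and $\mu_0=7/9$. So, with probability tending to one, the first $T/4$ redraws occur by time $T/2$, and $J_0\ne-j$. On the intersection of these events, $J$ equals $j$ throughout some block. Given $J$, that block has $\iota=j$ with probability
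\[
(1-2/m)^m-(1-4/m)^m\to e^{-2}-e^{-4}>0 .
\]
This proves the claim.

Now exchange the states $j$ and $-j$ in $J$, keeping $V$ and $Y$ fixed. This preserves $\PP$ and $\rho_\pm$. It reverses the sign of $\iota$ in blocks contained in $A_j$ or $A_{-j}$, and changes no other block MLE. On $\mathcal A$ it therefore lowers $\overline\xi$ by at least $2m/K=2m^{-1/2}$. Hence
\[
\PP(|\overline\xi|\ge m^{-1/2})\ge\PP(\mathcal A)/2 .
\]
Since $\widehat\xi=O_\PP(T^{-1/2})$, the approximations \eqref{g1} and \eqref{g2} show that \eqref{c1} fails. So does the stronger limit \eqref{c2}. \qed

\end{document}
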